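# Signature Distance and Foreground Angle: A Uniform Central Limit Theorem for Balanced Scenes on Random Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine what the Hamming distance between two image signatures measures when the foregrounds consist of many scattered objects. The objects occupy a sparse random set of sites, and the backgrounds are arbitrary but fixed before the sites are drawn. The objects may have any common maximum size, and their shapes and textures may be chosen afterwards. We prove a formula for the normalized distance, with small additive error, that holds simultaneously for all pairs of foregrounds that are *balanced* at most frequencies. Balance means that the energy is shared among many more than $\Delta$ objects, where $\Delta$ counts repeated differences between sites. For faint, balanced point foregrounds on a common background, the distance is proportional to the angle between the foregrounds. The proof rests on a central limit theorem for trigonometric sums with random frequencies, valid at every vanishing density and uniform over all balanced coefficients. In one dimension we show that the order of the balance condition is optimal.

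**Index Terms**—Image signature, binary embedding, central limit theorem, random frequency sets, sign function.

## 1 Introduction

Hou, Harel, and Koch [1] describe an image $\mathbf x$ with $N$ pixels by the signs of its Discrete Cosine Transform (DCT) $\hat{\mathbf x}$. They compare two images through

$$D(\mathbf x^1,\mathbf x^2)=\#\{\omega:\operatorname{sign}\hat x^1(\omega)\ne\operatorname{sign}\hat x^2(\omega)\}.$$

Their purpose was to compare foregrounds without extracting them, and $D$ was their best predictor of human reaction times in a change blindness task. To explain it, they argued that $D/N$ approximates the angle between the images divided by $\pi$. The argument treats the DCT basis vectors as independent random hyperplanes. The DCT is fixed, however, and we will see that the conclusion fails in their own model of a faint figure on a spectrally sparse ground.

This paper gives a replacement in which only the locations of the objects are random. In the simplest case, each pixel is placed in a set $T$ with a small probability. Then, with high probability,

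$$\frac{D(\mathbf b+\mathbf f^1,\mathbf b+\mathbf f^2)}{N}\approx\Big(1-\frac{|\Omega_{\mathbf b}|}{N}\Big)\frac{\angle(\mathbf f^1,\mathbf f^2)}{\pi}\tag{1}$$

for *all* faint, balanced foregrounds supported on $T$. Here $\mathbf b$ is any fixed background, $\Omega_{\mathbf b}$ is the support of $\hat{\mathbf b}$, and the error is additive.

Section 2.2 proves the underlying limit theorem. Sections 2.3 and 2.4 use its uniformity to pass from pixels to objects of any size. Section 3 derives (1) and constructs one-dimensional examples showing that the balance condition cannot be relaxed.

### 1.1 Related Work

A random hyperplane separates two vectors with probability proportional to their angle [2]. For independent Gaussian hyperplanes, this has been made uniform over infinite sets of vectors [3], [4]. Results for fast transforms add a further ingredient, such as a Gaussian convolution [5], dither [6], or noise shaping [7]. Asymptotic normality for one fixed signal is treated in [9]. The closest uniform result is due to Cherapanamjeri and Nelson [8]. It covers all unit vectors, using polylogarithmically many Hadamard transforms, each with its own Gaussian mask. The signature has one transform and no mask.

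Salem and Zygmund [10] proved that lacunary trigonometric sums are asymptotically Gaussian whenever no coefficient dominates. Their gap condition allows $O(\log m)$ frequencies below $m$. Berkes [11] and Bobkov and Götze [12] obtained Gaussian limits for far denser random frequencies, with coefficients fixed in advance. The theorems of Bourgain [13] and of Rudelson and Vershynin [14] are uniform over coefficients, but they control norms and do not identify a distribution. To our knowledge, Theorem 1 is the first Gaussian approximation that is uniform over coefficients at every vanishing density. For $m^{1/2-\alpha}$ random frequencies it requires only that no coefficient dominate. Counts of two-term equations, like our $\Delta$, are familiar in the lacunary theory [15].

Our proof uses the Stein–Tikhomirov differential equation [16] and Maurey's sampling method [17]. The idea that a small sample identifies many coordinates comes from Katz and Trevisan [18], and the union bound over such samples is modeled on the container method [19], [20]. The logarithmic derivative estimate in Section 2.3 is classical; see [21].

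## 2 The Signature Distance

### 2.1 Preliminaries

Let $d\in\{1,2\}$. Images have side $n=mR$ and $N=n^d$ pixels, where $m$ and $R$ are positive integers. The orthonormal DCT is

$$\hat x(\omega)=c_\omega\sum_t x(t)\prod_{l=1}^d\cos\big((t_l+\tfrac12)\theta_l\big),\qquad\theta=\frac{\pi\omega}{n},$$

for $t,\omega\in\{0,\dots,n-1\}^d$. Here $0<c_\omega\le(2/n)^{d/2}$, with equality when no coordinate of $\omega$ is zero.

The *sites* are the $M=m^d$ elements of $\Lambda=\{0,\dots,m-1\}^d$. Site $\tau$ has center $z_\tau=R(\tau+\frac12)-\frac12$. The random set $T$ contains each site independently with probability $p$, and $k=|T|$.

A *foreground on $T$* is a sum $\mathbf f=\sum_{\tau\in T}\mathbf o_\tau$, where the *object* $\mathbf o_\tau$ is any real image supported on $\{t:\|t-z_\tau\|_\infty<R\}$. Objects may be zero. When $R=1$ they are single pixels, and we speak of a *point foreground*.

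Let $G=(\mathbb Z/4m\mathbb Z)^d$, with characters $\chi_u(\omega)=e^{2\pi i\,u\cdot\omega/4m}$. Put

$$O_\tau=\{\gamma(2\tau+1):\gamma\in\{\pm1\}^d\}\subset G,\qquad U=\bigcup_{\tau\in T}O_\tau,$$

where $\gamma$ acts coordinatewise. The sets $O_\tau$ are disjoint and have $2^d$ elements each. For $u=\gamma(2\tau+1)$ define

$$A_u(\theta)=2^{-d}\sum_t o_\tau(t)\,e^{i\gamma\theta\cdot(t-z_\tau)}.$$

The vector $A(\theta)=(A_u(\theta))_{u\in U}$ lists the spectra of the objects, each taken about its own site. Expanding the cosines gives

$$\hat f(\omega)=c_\omega\sum_{u\in U}A_u(\theta)\chi_u(\omega).\tag{2}$$

For real $\theta$, the vector $A(\theta)$ lies in the real Euclidean space $\mathcal H$ of arrays satisfying $A_{-u}=\overline{A_u}$. Define

$$\Delta=\max_{h\in G\setminus\{0\}}\#\{(u,u')\in U^2:u-u'=h\},$$

with $\Delta=1$ if $T$ is empty. We call $\mathbf f$ *$\eta$-balanced at $\omega$* if $A(\theta)\ne0$ and

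$$\Delta\,\max_{\tau\in T}\sum_{u\in O_\tau}|A_u(\theta)|^2\le\eta^2\|A(\theta)\|^2.\tag{3}$$

For a nonzero point foreground, (3) reads $\Delta\|\mathbf f\|_\infty^2\le\eta^2\|\mathbf f\|^2$ at every frequency.

**TABLE 1. Further Notation**

| Symbol | Meaning |
|---|---|
| $\operatorname{av}(v)$ | Mean of a function $v$ over $G$ |
| $\lVert v\rVert$ | Root mean square for functions on $G$, Euclidean norm otherwise |
| $\Pi_\tau$ | Orthogonal projection onto the span of $\chi_u$, $u\in O_\tau$ |
| $\operatorname{ub}(\mathbf f)$ | Fraction of frequencies where $\mathbf f$ is not $\eta$-balanced |
| $C$ | A constant that may change from line to line |

**Proposition 1 (Size of $\Delta$).** *Always $\Delta\ge k^2/(2M)$. With probability $1-O(1/M)$, we have $\Delta\le C(p^2M+\log 2M)$. If $p\le M^{-1/2-\alpha}$ with $0<\alpha<1/2$, then $\Delta\le C/\alpha$ with probability $1-O(1/M)$.*

**Proof.** The first bound follows by distributing the $|U|(|U|-1)$ nonzero differences over $G$.

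For the others, fix $h\ne0$ and $\gamma,\gamma'$. The equation $\gamma(2\tau+1)-\gamma'(2\tau'+1)=h$ defines a partial injection $\tau\mapsto\tau'$. Its pairs with $\tau\ne\tau'$ split into three matchings. Its fixed points have one prescribed coordinate, so there are at most $\sqrt M$ of them.

The number of solutions in $T$ is therefore a sum of four binomial variables, each of mean at most $\max(p^2M,p\sqrt M)$. Chernoff's inequality and a union bound give the second claim. In the last case each binomial reaches $j$ with probability at most $M^{-\alpha j}$, and we take $j=\lceil2/\alpha\rceil$. □

In particular, $\Delta/k\to0$ in probability when $p\to0$ and $pM\to\infty$. Condition (3) then allows the energy to sit on a vanishing fraction of the objects, selected in any way.

### 2.2 All Balanced Sums on Random Sites Are Nearly Gaussian

A *sum on $T$* is a function $X=\sum_{\tau\in T}g_\tau$ on $G$, where each $g_\tau$ is real and lies in the range of $\Pi_\tau$. Write $a_\tau=\|g_\tau\|$ and $\sigma^2=\|X\|^2=\sum a_\tau^2$. Note that $|g_\tau|\le2a_\tau$ everywhere.

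**Theorem 1 (Uniform central limit theorem).** *Let $0<p\le\eta\le1/100$, and fix $w:G\to\mathbb C$ with $|w|\le1$. With probability at least $1-6p$, every sum $X$ on $T$ with $\Delta\max_\tau a_\tau^2\le\eta^2$ satisfies*

$$\Big|\operatorname{av}(we^{iX})-e^{-\sigma^2/2}\operatorname{av}(w)\Big|\le\frac{C(\sigma)}{\sqrt{\log(1/\eta)}},\tag{4}$$

*where $C(\cdot)$ is a universal increasing function.*

The method of moments cannot prove this. Equal coefficients produce a peak of height about $\sigma\sqrt k$ at the origin, so high moments diverge once $k$ is a power of $M$. We show instead that the sites which correlate with the rest of the sum can be identified from a small sample of its terms. A random set cannot contain many sites that are predictable from a small part of itself.

**Proof.** Put $V=\frac1{80}\log(1/\eta)$, so that $e^{4V}=\eta^{-1/20}$. In this proof $C$ may depend on an upper bound for $\sigma$. We may assume that $\eta$ is small in terms of that bound, since otherwise (4) is trivial. The event that we construct does not depend on the bound.

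*Step 1: Rounding.* With probability at least $1-4p$,

$$\Delta\ge p^2M/8.\tag{5}$$

This is automatic if $p^2M\le1$. Otherwise Chebyshev's inequality gives $k\ge pM/2$ with the stated probability, and Proposition 1 applies. Together with $k^2\le2M\Delta$, (5) implies $k\le4\Delta/p$.

Fix a real orthonormal basis for the range of each $\Pi_\tau$. Round the coordinates of each $g_\tau$ toward zero to multiples of $p^2/\sqrt\Delta$. By orthogonality, $X$ moves by at most $4p^{3/2}$ in norm, and each term on the left of (4) changes by at most this amount. We therefore assume that $X$ is rounded.

For $\beta\in\{\eta,\eta/2,\eta/4,\dots\}$ define

$$\lambda=\beta/\sqrt\Delta,\qquad T_\beta=\{\tau:\lambda/2<a_\tau\le\lambda\},\qquad T_\beta^+=\{\tau:a_\tau>\lambda/2\}.$$

Only levels with $\beta\ge p^2$ can be nonempty. Put $\sigma_\beta^2=\sum_{T_\beta}a_\tau^2$ and

$$\nu_\beta=\lambda\sum_{\tau\in T_\beta^+}a_\tau+\beta^{1/10}.$$

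For fixed $\tau$, the values $\lambda<2a_\tau$ sum to at most $4a_\tau$. Hence

$$\sum_\beta\nu_\beta\le4\sigma^2+C\eta^{1/10}\le C.\tag{6}$$

*Step 2: Adding one level.* Fix a nonempty level $\beta$ and $s\in[0,1]$. Let $\tilde g_\tau=sg_\tau$ on $T_\beta$, and $\tilde g_\tau=g_\tau$ on $T_\beta^+\setminus T_\beta$. Set

$$v=w\exp\Big(i\sum_{T_\beta^+}\tilde g_\tau\Big),\qquad\varphi(s)=\operatorname{av}(v),\qquad\rho_\tau=\|\Pi_\tau(ve^{-i\tilde g_\tau})\|.$$

We have $\varphi'(s)=i\sum_{T_\beta}\operatorname{av}(g_\tau v)$. Taylor's formula gives

$$\operatorname{av}(g_\tau v)=\operatorname{av}(g_\tau ve^{-i\tilde g_\tau})+is\operatorname{av}(g_\tau^2v)+O(a_\tau^3).$$

The first term on the right has modulus at most $a_\tau\rho_\tau$.

Each nonconstant Fourier coefficient of $\sum_{T_\beta}g_\tau^2$ is a sum of at most $\Delta$ products of coefficients. By Cauchy–Schwarz,

$$\Big\|\sum_{T_\beta}g_\tau^2-\sigma_\beta^2\Big\|^2\le\Delta\sum_{T_\beta}a_\tau^4\le\beta^2\sigma_\beta^2.$$

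Consequently,

$$|\varphi'(s)+s\sigma_\beta^2\varphi(s)|\le\sum_{T_\beta}a_\tau\rho_\tau+C\beta.\tag{7}$$

We will prove that, whenever $s$ is a multiple of $p$,

$$\sum_{T_\beta}a_\tau\rho_\tau\le C\nu_\beta/\sqrt V.\tag{8}$$

This suffices. The left side of (7) is $C\sigma_\beta^2$-Lipschitz in $s$, so integration yields

$$|\varphi(1)-e^{-\sigma_\beta^2/2}\varphi(0)|\le C\big(\nu_\beta/\sqrt V+\beta+p\sigma_\beta^2\big).$$

Adding the levels in decreasing order of $\beta$ and using (6) proves (4).

*Step 3: Sampling.* Keep $T$, $X$, $\beta$, and $s$ fixed, and write $\nu=\nu_\beta$. Choose the integer $l$ with $V/(2\nu)<2^l\le V/\nu$. By (6), $l\ge1$ for small $\eta$. Put

$$\mu=2^l\lambda,\qquad q_\tau=\min(1,a_\tau/\mu),\qquad r=\Big\lceil\frac{8\nu^2}{V\lambda^2}\Big\rceil.$$

Then $q_\tau\le1/2$ on $T_\beta$. Since $\nu\ge\beta^{1/10}$,

$$\Delta\le r\le16\nu^2/(V\lambda^2).\tag{9}$$

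For $\tau\in T_\beta^+$, let $\delta_\tau$ be independent Bernoulli variables of mean $q_\tau$. Expectations in this step refer only to these variables. Define

$$S=\{\tau:\delta_\tau=1\},\qquad e_\tau=e^{i\tilde g_\tau}-1,\qquad W=\prod_{\tau\in T_\beta^+}\Big(1+\frac{\delta_\tau}{q_\tau}e_\tau\Big).$$

Then $E|S|\le\nu/(\lambda\mu)\le r/4$. The factor indexed by $\tau$ has mean $e^{i\tilde g_\tau}$. At every point of $G$,

$$E|W|^2=\prod_\tau\big(1+(q_\tau^{-1}-1)|e_\tau|^2\big)\le\exp\Big(4\mu\sum_{T_\beta^+}a_\tau\Big)\le e^{4V}.\tag{10}$$

Let $W_\tau$ and $W_{\tau\tau'}$ denote the product with the indicated factors omitted. Then $E(wW_\tau)=ve^{-i\tilde g_\tau}$. For $\tau\in T_\beta$, put

$$\mathrm{err}_\tau=\|\Pi_\tau(wW_\tau-ve^{-i\tilde g_\tau})\|.$$

The Efron–Stein inequality bounds a variance by the sum of the expected variances in each independent variable. It gives

$$E\,\mathrm{err}_\tau^2\le\sum_{\tau'}\frac{1-q_{\tau'}}{q_{\tau'}}E\|\Pi_\tau(e_{\tau'}wW_{\tau\tau'})\|^2\le\sum_{\tau'}\frac{2\mu}{a_{\tau'}}E\|\Pi_\tau(e_{\tau'}wW)\|^2.\tag{11}$$

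Both sums run over $\tau'\in T_\beta^+\setminus\{\tau\}$ with $a_{\tau'}<\mu$. For the second inequality, note that $W=W_{\tau\tau'}$ when $\delta_\tau=\delta_{\tau'}=0$. This event is independent of $W_{\tau\tau'}$ and has probability at least $(1-q_{\tau'})/2$.

Write $wW=\sum_h\psi_h\chi_h$, and split $e_{\tau'}$ into $i\tilde g_{\tau'}$ and a remainder bounded by $2a_{\tau'}^2$. The two parts satisfy

$$\|\Pi_\tau(\tilde g_{\tau'}wW)\|^2\le a_{\tau'}^2\sum_{u\in O_\tau,\,u'\in O_{\tau'}}|\psi_{u-u'}|^2,$$

$$\sum_\tau\|\Pi_\tau((e_{\tau'}-i\tilde g_{\tau'})wW)\|^2\le4a_{\tau'}^4\|W\|^2.$$

Sum (11) over $\tau$. Each difference $u-u'$ is nonzero and occurs at most $\Delta$ times. Using $a_{\tau'}<\mu$ and (10), we get

$$\sum_{T_\beta}E\,\mathrm{err}_\tau^2\le(4\Delta+16\sigma^2)\mu^2e^{4V}.$$

Call $\tau$ *misjudged* if $\mathrm{err}_\tau>\lambda/(2\sqrt V)$. The expected number of misjudged sites is at most

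$$\frac{CV^3e^{4V}\Delta}{\nu^2}\le CV^4e^{4V}\frac{\beta^2}{\nu^4}\,r\le CV^4\eta^{-1/20}\beta^{8/5}r\le\frac r4.$$

By three applications of Markov's inequality, some outcome has $|S|\le r$, $\|W\|^2\le4e^{4V}$, and at most $r$ misjudged sites. Fix such an outcome and define

$$F=\{\tau\in\Lambda\setminus S:\|\Pi_\tau(wW)\|>\lambda/(2\sqrt V)\}.$$

Since $\nu^2\ge p^{2/5}$ and $2V^2\le e^{4V}\le p^{-1/20}$, Bessel's inequality gives

$$|F|\le\frac{16Ve^{4V}}{\lambda^2}\le\frac{2V^2e^{4V}}{\nu^2}\,r\le\frac r{\sqrt p}.\tag{12}$$

*Step 4: Counting the samples.* Given $S$, the set $F$ is determined by

$$\Delta,\quad\beta,\quad l,\quad s,\quad(g_\tau)_{\tau\in S}.$$

We list the possibilities before drawing $T$, treating $\Delta$ as a free integer in $[1,r]$. There are at most $1/p$ choices for each of $\beta$ and $l$, and at most $2/p$ for $s$. There are at most $(2\eta p^{-2}+1)^4\le p^{-8}$ choices for each $g_\tau$.

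Thus, for each $r$ and each $S\subset\Lambda$ with $|S|\le r$, we have a deterministic list of at most $2rp^{-3-8r}\le p^{-12r}$ sets $F$. We retain those of size at most $r/\sqrt p$. Each is disjoint from $S$, so

$$\mathbb P\big(S\subset T,\ |F\cap T|\ge30r\big)\le p^{|S|}\frac{(r\sqrt p)^{30r}}{(30r)!}\le p^{|S|+15r}.$$

By (5) and (9), only $r\ge p^2M/8$ matters. For such $r$,

$$\sum_{|S|\le r}p^{|S|}\le\sum_{j\le r}\frac{(8r/p)^j}{j!}\le(8e/p)^r\le p^{-2r}.$$

The union bound costs $\sum_{r\ge1}p^r\le2p$. Hence, with probability at least $1-6p$, (5) holds and every set $F$ produced in Step 3 has $|F\cap T|\le30r$, whatever $X$, $\beta$, and $s$ are.

*Step 5: Proof of (8).* Let $\mathcal B=\{\tau\in T_\beta:\rho_\tau>\lambda/\sqrt V\}$. If $\tau\notin S$, then $W_\tau=W$. So every member of $\mathcal B$ lies in $S$, is misjudged, or lies in $F\cap T$. Therefore $|\mathcal B|\le32r$.

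Also $\rho_\tau\le\|\Pi_\tau v\|+\lambda$, and $\sum_\tau\|\Pi_\tau v\|^2\le1$. By Cauchy–Schwarz and (9),

$$\sum_{T_\beta}a_\tau\rho_\tau\le\frac\nu{\sqrt V}+\lambda\sqrt{|\mathcal B|}+\lambda^2|\mathcal B|\le\frac{C\nu}{\sqrt V}.\qquad\square$$

**Corollary 1.** *For every $\epsilon>0$ there is $\eta>0$ with the following property. Let $p\le\eta$ and fix $I\subset G$. With probability at least $1-6p$, all unit-norm sums $X^1,X^2$ on $T$, each with $\Delta\max a_\tau^2\le\eta^2$, satisfy*

$$\sup_{y_1,y_2}\Big|\operatorname{av}\big(1_I1_{\{X^1\le y_1,\,X^2\le y_2\}}\big)-\operatorname{av}(1_I)\,\Phi(y_1,y_2)\Big|\le\epsilon.$$

*Here $\Phi$ is the centered Gaussian distribution function with the covariance of $(X^1,X^2)$.*

**Proof.** Use the event of Theorem 1 with $w=1_I$ and with $\sqrt\eta$ in place of $\eta$. Suppose the conclusion fails on that event along a sequence with $\eta\to0$. Pass to a subsequence on which $\operatorname{av}(1_I)$ and $\operatorname{av}(X^1X^2)$ converge.

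Every fixed linear combination of $X^1$ and $X^2$ eventually satisfies the hypothesis of Theorem 1. By Lévy's continuity theorem, the laws restricted to $I$ converge weakly to the corresponding multiple of a Gaussian law. The limit has continuous marginals, so the distribution functions converge uniformly. The functions $\Phi$ also converge uniformly, which is a contradiction. □

Take $d=1$ and $I=G$. Since phases are arbitrary, we may average over shifts of the grid and let the variable range over the whole circle. With Proposition 1, this shows that a random set of about $m^{1/2-\alpha}$ odd frequencies below $2m$ has, with high probability, the Salem–Zygmund property. That is, every trigonometric sum on it with no dominant coefficient is nearly Gaussian.

### 2.3 Object Spectra Have Bounded Local Growth at Most Frequencies

For $R>1$, the coefficients in (2) vary with frequency. Signs ignore scale, so we must control this variation relative to $\|A(\theta)\|$, even where that norm is tiny. Let $A^*(\theta)^2$ be the mean of $\|A(\theta+\zeta)\|^2$ over the torus of $\zeta\in\mathbb C^d$ with all $|\zeta_l|=4\pi/R$.

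**Proposition 2.** *For every $\epsilon>0$ there is $K$ such that, for all $m\ge K$, all $R$, and every foreground, $A^*(\theta)\le K\|A(\theta)\|$ at all but $\epsilon N$ frequencies.*

**Proof.** We use only that $A$ is a vector-valued exponential sum whose frequencies, in each variable, lie in $(-R,R)$ and in one coset of $\mathbb Z$.

First let $d=1$ and let $A\not\equiv0$ be scalar. Write $A(\theta)=e^{ij_0\theta}P(z)$, where $z=e^{i\theta}$, $|j_0|<R$, and the polynomial $P$ has fewer than $2R$ roots $z_j$. We claim that for $\kappa\ge1$, outside a set of $\theta\in[0,2\pi)$ of measure $C\kappa^{-1/2}$,

$$|P'(z)/P(z)|\le\kappa R,\qquad\sum_j|z-z_j|^{-2}\le\kappa^2R^2.\tag{13}$$

For the first bound we use Kolmogorov's argument. The function $H(z)=\sum_{|z_j|\ge1}(z_j+z)/(z_j-z)$ has nonnegative real part in the unit disc, so $|H|^{1/2}\le\sqrt2\operatorname{Re}H^{1/2}$. The mean value property and Fatou's lemma bound the mean of $|H|^{1/2}$ on the circle by $C\sqrt R$. The roots inside the disc are handled in the same way after complex conjugation and a change of sign. Since

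$$\frac{z}{z-z_j}=\frac12-\frac12\cdot\frac{z_j+z}{z_j-z},$$

the mean of $|P'/P|^{1/2}$ is at most $C\sqrt R$. Markov's inequality applies.

For the second bound, discard the points within $1/(\kappa R)$ of a root. They have measure at most $C/\kappa$. On the remainder, the sum has integral at most $C\kappa R^2$, and Markov's inequality applies again.

Now put $y=z(e^{i\zeta}-1)$, so that $|y|\le C/R$. The inequality $\log|1+a|\le\operatorname{Re}a+|a|^2/2$ and (13) give

$$\log\left|\frac{P(z+y)}{P(z)}\right|\le|y|\left|\frac{P'(z)}{P(z)}\right|+\frac{|y|^2}2\sum_j|z-z_j|^{-2}\le C\kappa^2.$$

Hence $A^*\le K_0|A|$ off the exceptional set, with $K_0=e^{C\kappa^2}$.

For vector-valued $A$, apply this to $A_g=\langle A,g\rangle$, where $g$ is a standard complex Gaussian vector. At fixed $\theta$, the Paley–Zygmund inequality gives $(A_g^*)^2\ge(A^*)^2/2$ with probability at least $1/8$. Markov's inequality gives $|A_g|\le4\|A\|$ with probability at least $15/16$. So wherever $A^*>6K_0\|A\|$, the scalar bound fails with probability at least $1/16$. By Fubini's theorem, these $\theta$ have measure at most $C\kappa^{-1/2}$.

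They form the positivity set of a trigonometric polynomial of degree below $2R$, which consists of at most $2R$ arcs. They therefore include at most a fraction $C(\kappa^{-1/2}+1/m)$ of the grid points. This settles $d=1$.

For $d=2$, apply that result first to $A$ in the variable $\theta_1$. Then apply it in $\theta_2$ to the function whose value is the element $\zeta_1\mapsto A(\theta_1+\zeta_1,\theta_2)$ of vector-valued $L^2$ of the circle. Multiply the two bounds. □

### 2.4 A Formula for the Hamming Distance

Let $\mathbf x^j=\mathbf b^j+\mathbf f^j$ for $j=1,2$, and let $A^j$ be the vector of object spectra of $\mathbf f^j$. With $\xi$ a standard Gaussian vector in $\mathcal H$, define

$$\mathcal D=\sum_\omega\mathbb P_\xi\Big[\operatorname{sign}\big(\hat b^1(\omega)+c_\omega\langle A^1(\theta),\xi\rangle\big)\ne\operatorname{sign}\big(\hat b^2(\omega)+c_\omega\langle A^2(\theta),\xi\rangle\big)\Big].$$

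This quantity depends on the backgrounds and on the corresponding pairs of objects, but not on the sites that those pairs occupy.

**Theorem 2 (Signature distance).** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds for $d\in\{1,2\}$, all $m$ and $R$, and all $p\le\eta$. Fix any backgrounds $\mathbf b^1,\mathbf b^2$. With probability at least $1-\epsilon$, all pairs of foregrounds on $T$ satisfy*

$$\frac{|D(\mathbf x^1,\mathbf x^2)-\mathcal D|}{N}\le\epsilon+\operatorname{ub}(\mathbf f^1)+\operatorname{ub}(\mathbf f^2).\tag{14}$$

**Proof.** It suffices to prove (14) with $C\epsilon$ in place of $\epsilon$, for an absolute constant $C$. Take $K$ from Proposition 2, and put $L=\lceil K/\epsilon^2\rceil$ and $J=\lceil1/\epsilon\rceil$. We choose $\eta$ last. If $M<\eta^{-2}$, no frequency can be balanced and (14) is trivial. So we may assume that $m$ is as large as needed.

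*Step 1: Cells.* Divide the frequencies into $R^d$ *blocks* of side $m$. Divide each side of a block into $L$ nearly equal intervals, producing *cells*. Reduction modulo $4m$ embeds a block in $G$ with density $4^{-d}$, and a cell with density at least $(8L)^{-2}$.

Put $B^j(\omega)=\hat b^j(\omega)/c_\omega$. Within each cell, sort the frequencies by $B^j$ and cut the list into $J$ consecutive groups, each holding at most a fraction $2/J$ of the cell. The two sortings give $J^2$ intersections, all fixed before $T$ is drawn.

Call a cell *regular* if the conclusion of Corollary 1 holds for each intersection with accuracy $\epsilon J^{-2}(8L)^{-2}$. For small $\eta$, a cell is irregular with probability at most $6J^2p\le\epsilon^2$. By Markov's inequality, with probability at least $1-\epsilon$ the irregular cells contain at most $\epsilon N$ frequencies. Fix such a $T$ and any two foregrounds on it.

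*Step 2: Freezing the coefficients.* Choose $\omega$ uniformly among all frequencies, and $\omega'$ uniformly in its cell. Then $\omega'$ is uniform, and given $\omega'$, the frequency $\omega$ is uniform in the cell. Put $\theta'=\pi\omega'/n$ and $\sigma_j=\|A^j(\theta')\|$. With $\xi$ independent of both frequencies, define

$$\begin{aligned}
Y^j&=B^j(\omega)+\sum_uA_u^j(\theta)\chi_u(\omega),&Z^j&=B^j(\omega)+\langle A^j(\theta),\xi\rangle,\\
\tilde Y^j&=B^j(\omega)+\sum_uA_u^j(\theta')\chi_u(\omega),&\tilde Z^j&=B^j(\omega)+\langle A^j(\theta'),\xi\rangle.
\end{aligned}$$

By (2), $D/N$ is the probability that $Y^1$ and $Y^2$ differ in sign. Likewise $\mathcal D/N$ is that probability for $Z^1$ and $Z^2$. We claim that

$$\mathbb P(|Y^j-\tilde Y^j|>\epsilon\sigma_j)+\mathbb P(|Z^j-\tilde Z^j|>\epsilon\sigma_j)\le C\epsilon.\tag{15}$$

Drop the index $j$. In a block $Q$, let $\theta_Q$ be a grid point minimizing $A^*$, and call the minimum $A_Q^*$. Expand

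$$A(\theta_Q+4\pi y/R)=\sum_{\alpha\in\mathbb N^d}A^{(\alpha)}y^\alpha,\qquad\sum_\alpha\|A^{(\alpha)}\|^2=(A_Q^*)^2.$$

On the block $\|y\|_\infty\le1/4$, and two points of one cell have $\|y-y'\|_\infty\le1/(4L)$. Thus $|y^\alpha-y'^\alpha|\le|\alpha|4^{-|\alpha|}/L$, and

$$|Y-\tilde Y|\le\frac1L\sum_\alpha|\alpha|4^{-|\alpha|}\Big|\sum_uA_u^{(\alpha)}\chi_u(\omega)\Big|.$$

By Parseval's identity on $G$, the mean of the right side over $Q$ is at most $CA_Q^*/L$. The same expansion bounds $\|A(\theta)-A(\theta')\|$, and hence the conditional mean of $|Z-\tilde Z|$, by $CA_Q^*/L$.

Each difference therefore exceeds $\epsilon A_Q^*/K$ with probability at most $CK/(L\epsilon)\le C\epsilon$. By Proposition 2, $A_Q^*\le A^*(\theta')\le K\|A(\theta')\|$ except with probability $\epsilon$. This proves (15).

*Step 3: Gaussian replacement.* Condition on a value of $\omega'$ that lies in a regular cell and at which both foregrounds are balanced. The functions

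$$X^j=\sigma_j^{-1}\sum_uA_u^j(\theta')\chi_u$$

satisfy the hypotheses of Corollary 1. They have the same covariance as the variables $\sigma_j^{-1}\langle A^j(\theta'),\xi\rangle$.

Replace $B^j$ on each of its groups by its minimum on that group, or by its maximum. After either replacement, regularity shows that the joint distribution functions of $(\tilde Y^1,\tilde Y^2)$ and $(\tilde Z^1,\tilde Z^2)$ agree within $\epsilon$.

The two replacements bracket the original distribution functions. On the Gaussian side they differ by at most $4/J$, because each group has weight at most $2/J$ and, for each $j$, the intervals spanned by $B^j$ on the groups have disjoint interiors. So the original distribution functions agree within $C\epsilon$.

*Step 4: Taking signs.* Under the same conditioning, $\mathbb P(|\tilde Z^j|\le\epsilon\sigma_j)\le\epsilon$. By Step 3, $\mathbb P(|\tilde Y^j|\le\epsilon\sigma_j)\le C\epsilon$, and the probabilities of sign disagreement for the two frozen pairs agree within $C\epsilon$.

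Average over these $\omega'$. By (15), removing the tildes changes the signs with probability at most $C\epsilon$. The excluded values of $\omega'$ have probability at most $\epsilon+\operatorname{ub}(\mathbf f^1)+\operatorname{ub}(\mathbf f^2)$, and they contribute at most that much to the error. □

## 3 Special Scenes

### 3.1 A Shared, Spectrally Sparse Background

Let $\mathbf b^1=\mathbf b^2=\mathbf b$ and $0<\epsilon<1$. Call a foreground *faint* if

$$2\log(1/\epsilon)\,c_\omega^2\|A(\theta)\|^2\le\hat b(\omega)^2\qquad\text{for all }\omega\in\Omega_{\mathbf b}.$$

Every foreground becomes faint when scaled down, and scaling does not affect balance.

**Corollary 2.** *On the event of Theorem 2, all faint foregrounds on $T$ satisfy*

$$\Big|\frac DN-\frac1{\pi N}\sum_{\omega\notin\Omega_{\mathbf b}}\angle\big(A^1(\theta),A^2(\theta)\big)\Big|\le2\big(\epsilon+\operatorname{ub}(\mathbf f^1)+\operatorname{ub}(\mathbf f^2)\big),$$

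*where an angle with a zero vector is read as zero. In particular, (1) holds within $2\epsilon$ for all faint, $\eta$-balanced point foregrounds.*

**Proof.** On $\Omega_{\mathbf b}$, the Gaussian tail bound makes each term of $\mathcal D$ at most $\epsilon$. Off $\Omega_{\mathbf b}$, the term equals the angle divided by $\pi$ when both vectors are nonzero [2]. Frequencies with a zero vector are unbalanced. For point foregrounds, the angle is $\angle(\mathbf f^1,\mathbf f^2)$ at every frequency. □

As the foregrounds fade on a nonzero background, the angle between the *images* tends to zero, while the right side of (1) is unchanged. This is why relation (18) of [1] needs correcting. Corollary 2 confirms, in our model, the purpose that the distance was meant to serve. It compares the objects one frequency at a time and gives equal weight to all frequencies that the background leaves free.

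### 3.2 Energy on the Foreground

Proposition 2 of [1] concerns $\bar{\mathbf f}=\mathrm{IDCT}[\operatorname{sign}\hat{\mathbf f}]$. It bounds the expected share of its norm on the support of a Gaussian foreground. On a sparse random support, the same constant holds for every balanced point foreground at once.

To see this, apply Corollary 1 with $I=\{1,\dots,m-1\}^d$. On $I$ we have $\hat f=\|\mathbf f\|X/\sqrt N$ for a unit-norm sum $X$. For small $\eta$, it follows that

$$\langle\mathbf f,\bar{\mathbf f}\rangle=\|\hat{\mathbf f}\|_1\ge\big(\sqrt{2/\pi}-\epsilon\big)\sqrt N\,\|\mathbf f\|.$$

Since $\|\bar{\mathbf f}\|\le\sqrt N$, Cauchy–Schwarz shows that the restriction of $\bar{\mathbf f}$ to the support of $\mathbf f$ has norm at least $(\sqrt{2/\pi}-\epsilon)\|\bar{\mathbf f}\|$.

### 3.3 The Balance Condition Has the Right Order

**Proposition 3.** *Let $d=R=1$. Every set $T$ with sufficiently large $\Delta$ carries point foregrounds with $\Delta\|\mathbf f^j\|_\infty^2\le10\|\mathbf f^j\|^2$ for $j=1,2$ and*

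$$\frac{D(\mathbf f^1,\mathbf f^2)}N\le\frac{\angle(\mathbf f^1,\mathbf f^2)}\pi-\frac1{200}.$$

**Proof.** Take $h\ne0$ with $\Delta$ representations $u-u'$ in $U$. At most two involve a single site, and each site occurs in at most four. A greedy choice gives $J\ge(\Delta-2)/7\ge\Delta/10$ representations $u_l-u_l'$ that involve $2J$ distinct sites $\tau_l,\tau_l'$.

Choose independent uniform signs $\varepsilon_l$. Let $\mathbf f^1$ equal $\varepsilon_l$ at $\tau_l$. Let $\mathbf f^2$ equal $\varepsilon_l$ at $\tau_l$ and $\varepsilon_l/5$ at $\tau_l'$. All other entries are zero. The norm condition holds, and the angle is $\arctan(1/5)>0.197$.

Put $y=2\pi\omega/4m$. The Gram matrix of the vectors $(\cos u_ly)_l$ and $(\cos u_l'y)_l$, multiplied by $2/J$, differs entrywise from

$$\begin{pmatrix}1&\cos hy\\ \cos hy&1\end{pmatrix}$$

by at most $|J^{-1}\sum_l\chi_{2u_l}(\omega)|$. Each residue $2u_l$ occurs at most twice, so this error has mean square at most $8/J$ over $0\le\omega<m$.

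By the bivariate central limit theorem for bounded independent summands, as $J\to\infty$,

$$\frac{E\,D}N=\frac1{\pi m}\sum_{\omega=0}^{m-1}\big|\arg(1+e^{ihy}/5)\big|+o(1).$$

Each summand is at most $|\sin hy|/4$. Since $h$ is even, the mean of $\cos2hy$ is $0$ or $1$, so the mean of $\sin^2hy$ is at most $1/2$. Hence $E\,D/N\le0.177/\pi+o(1)$. Some choice of signs does at least as well as the mean, and $0.02/\pi>1/200$. □

Since $\Delta\ge k^2/(2M)$, this applies to every one-dimensional support with $k/\sqrt M\to\infty$. No pixel dominates in these examples. The absence of a dominant pixel therefore suffices for the uniform angle formula on random supports of size $M^{1/2-\alpha}$, and on no support much larger than $\sqrt M$.

## 4 Conclusion

On a sparse random set of sites, the DCT coefficients of all balanced foregrounds are simultaneously close to Gaussian in distribution. This determines the signature distance over any fixed backgrounds, for objects of any size and texture. For faint point foregrounds on a shared background, the distance measures the angle between the foregrounds.

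The error is additive, so the formula does not resolve changes that flip a vanishing fraction of the bits. The balance condition excludes scenes dominated by one object. The rate in Theorem 1 is logarithmic, and we do not know whether a power of $\eta$ is possible.
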